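# Locally Private Online Quantile Regression on Drifting Streams: Minimax Rates for Every Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online quantile regression under $\varepsilon$-local differential privacy attains the root-$n$ rate when records are independent and identically distributed. We ask what remains possible when the distribution changes along the stream and the target is the coefficient of the pooled population. For every fixed dimension and density smoothness, we determine the minimax error up to constants, simultaneously in the sample size, the privacy budget, the amount of drift and the number of passes over the stream.

With $p\ge1$ covariates, Lipschitz densities, a fixed budget and coefficients that drift by $\Delta$, the optimal one-pass error is $\max\{n^{-1/2},(\Delta^p/n)^{2/(p+4)}\}$. Root-$n$ estimation therefore survives exactly up to drift of order $n^{-1/4}$, and a single change point can force a nonparametric rate on every protocol. Each further pass improves the exponent until it reaches $1/2$. If the densities are only bounded and the drift is unrestricted, the root-$n$ rate takes $\log\log n/\log(1+2/p)+O(1)$ passes.

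The upper bound uses at most one randomized-response report per user. The report can be decoded at parameter values chosen later, so the server can replay the stream in random order. The lower bound covers all adaptive protocols, including those that query every user in every pass.

## 1 Introduction

Linear quantile regression (QR) describes how a quantile of a response depends on covariates (Koenker and Bassett, 1978). Local differential privacy (LDP) requires that each record be randomized before it leaves its owner (Duchi et al., 2018). Liu and Hu (2026a) showed that the two are compatible on a data stream. Their server announces an iterate $\beta$, and the next user sends one private report that decodes to an unbiased version of

$$g_\beta(X,Y)=X\{\mathbf 1(Y\le X^\top\beta)-\tau\}.$$

Averaged stochastic approximation is then asymptotically normal at the root-$n$ rate.

That theory assumes i.i.d. records, but an online server does not choose who arrives next. In the application of Liu and Hu, taxi trips are processed by pickup time, and the fit is scored on a holdout drawn uniformly from the whole month. The best coefficient for that score is the one for the *pooled* population. Without privacy, arrival order is irrelevant to this target because the server can store the records. It is also irrelevant for locally private least squares, where the pooled fit depends on finitely many pooled moments.

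QR is different. A report about $g_\beta$ concerns one hyperplane, and the hyperplane that matters depends on users who have not yet arrived. An early user must therefore answer for a whole range of hyperplanes with one privacy budget. This raises three questions.

> First, how accurately can one report be decoded at a query point chosen after the user has left?
>
> Second, how much drift can a one-pass protocol tolerate before root-$n$ estimation and inference become impossible?
>
> Third, how many passes are needed to repair the loss?

We answer these questions through the following contributions.

1. We determine the minimax error for every budget, drift level and number of passes, with no logarithmic gap and with constants independent of all three (Theorem 1).
2. We construct a channel that can be decoded throughout a prescribed parameter region (Proposition 1). Replaying its reports attains the minimax error. Unknown drift costs at most logarithmic factors (Corollary 2).
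3. We show that $k$ sequential passes under unrestricted drift have the same minimax rate as $k$ batch rounds on i.i.d. data (Theorem 2). In this problem, the gain from updating after every user depends on early users being representative of later ones.
4. We give one-pass Wald inference whenever the drift is of smaller order than the root-$n$ threshold (Theorem 3).

**Private quantiles and private QR.** Sequential LDP inference for scalar quantiles is developed by Liu et al. (2023), Cai et al. (2026) and Liu and Hu (2026b). Aamand et al. (2025) estimate the median of a fixed data set by visiting users in random order, and prove a logarithmic separation from non-adaptive protocols. These results, like those of Liu and Hu (2026a), rely on i.i.d. arrivals or on control of the order. We know of no earlier minimax theory for private QR in a given arrival order.

**Interaction under local privacy.** Smith et al. (2017) and Wang et al. (2020) study non-interactive convex learning. Dagan and Feldman (2020) prove exponential one-round lower bounds in high dimension and ask about protocols with several rounds. Joseph et al. (2020) separate models of interaction using communication problems, and Butucea et al. (2023) find a polynomial gain from interaction for a quadratic functional. Here the problem is convex and fixed-dimensional, and the lower bound permits adaptation after every report.

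**Stream order.** Under memory constraints, the roles of order and passes in quantile computation were studied by Munro and Paterson (1980) and Guha and McGregor (2009). Our server has unlimited memory. We borrow from pointer chasing (Nisan and Wigderson, 1993) the idea of presenting information in the reverse of the order in which it can be used.

**Mechanisms and information bounds.** Our channel combines hierarchical range queries (Cormode et al., 2019), local hashing (Wang et al., 2017), random selection of a resolution level (Rhee and Glynn, 2015), dithering and Richardson extrapolation. The difficulty of releasing many halfspace counts is known from discrepancy and factorization theory (Muthukrishnan and Nikolov, 2012; Edmonds et al., 2020). The lower bound uses the Plancherel calculation for ridge functions (Candès, 1999), averaged chi-square contraction (Acharya et al., 2020), and the factorization of interactive likelihoods over users (Duchi and Rogers, 2019; Liu et al., 2026).

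**Table 1.** Optimal error at a fixed privacy budget.

| Stream and densities | Access | Error | Result |
|---|---|---|---|
| i.i.d., Lipschitz | one pass | $n^{-1/2}$ | attained by Liu and Hu (2026a) |
| drift $\Delta$, Lipschitz | one pass | $\max\{n^{-1/2},(\Delta^p/n)^{2/(p+4)}\}$ | Theorem 1 |
| unrestricted drift, Lipschitz, $p=8$ | 1, 2, 3 passes | $n^{-1/6},\ n^{-7/18},\ n^{-1/2}$ | Theorem 1 |
| unrestricted drift, bounded | $k$ passes | $n^{-[1-\{p/(p+2)\}^k]/2}$ | Theorem 1 |
| i.i.d., bounded | $k$ batch rounds | $n^{-[1-\{p/(p+2)\}^k]/2}$ | Theorem 2 |

Section 2 describes the model and the protocol. Section 3 states the results, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

Fix $p\ge1$, $d=p+1$, $\tau\in(0,1)$ and $\mathcal B=[-1/2,1/2]^d$. User $i$ holds a record $O_i=(W_i,Y_i)$ with $W_i\in[-1,1]^p$, and $X_i=(1,W_i^\top)^\top$. The records are independent, with possibly different laws $P_1,\dots,P_n$. Write $m_i(\beta)=\mathbb E g_\beta(O_i)$. The target is the pooled coefficient $\beta^\star$, defined by

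$$\sum_{i=1}^n m_i(\beta^\star)=0.$$

It minimizes the check risk under $n^{-1}\sum_iP_i$. The linear quantile model need not be correctly specified.

**Definition 1 ($k$-pass local differential privacy).** A $k$-pass protocol visits users $1,\dots,n$ in this order, $k$ times. In pass $j$, user $i$ sends a possibly empty report $Z_{ij}$. The report has a jointly measurable conditional density $q_{ij}(\cdot\mid O_i,\mathcal H_{ij})$ relative to a measure determined by the history $\mathcal H_{ij}$. The history contains all earlier reports and public randomness independent of the records. Put

$$\Lambda_i^j(o)=\prod_{j'\le j}q_{ij'}(Z_{ij'}\mid o,\mathcal H_{ij'}).$$

The protocol is $\varepsilon$-LDP if $\Lambda_i^j(o)\le e^\varepsilon\Lambda_i^j(o')$ for all $i,j,o,o'$ along every possible transcript. It is a *batch* protocol if no channel depends on reports from its own pass.

For discrete reports, this says that the whole transcript is $\varepsilon$-differentially private in each record. The case $k=1$ is the sequential one-report model of Liu and Hu (2026a).

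Section 3 introduces a density smoothness $s\ge0$, a curvature bound $\lambda>0$ and a drift bound $\Delta\in[0,1]$. We use the notation

$$\Gamma=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad N=n\Gamma,\qquad n_*=\min(n,N),\qquad \gamma=\frac{1+s}{2+2s+p},$$

and assume $n_*\ge1$. The effect of one pass on the error will be described by the map

$$T(r)=\max\{n_*^{-1/2},\ (r^p/N)^\gamma\}.$$

Norms without a subscript are Euclidean, and $\mathsf e_0,\dots,\mathsf e_p$ are the coordinate vectors.

### 2.2 Deferred-Query Mechanism $\mathsf{DQ}(\beta^\circ,r,h)$

The channel has a public center $\beta^\circ\in\mathcal B$, a radius $r$ and a resolution $h$, where $0<h\le r\le1$. Set

$$\sigma=h/r,\qquad J=\lceil\log_2(1/\sigma)\rceil,\qquad D=\lceil s\rceil+1,\qquad K=\lceil e^\varepsilon\rceil+1.$$

For each user, the server independently draws a uniform coordinate $b\in\{0,\dots,p\}$, a uniform index $a\in\{1,\dots,D\}$, and a level $j\in\{0,\dots,J\}$ with probability

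$$\pi_j\propto 2^{-j/2}+2^{-(J-j)/2}.$$

It also draws an offset uniformly from $[0,a\sigma/D)^d$. The level-$j$ grid consists of half-open cubes of side $2^ja\sigma/D$ and has a vertex at the offset. Each cell thus has a parent at level $j+1$.

A *category* is a pair $(I,\varsigma)$, where $I$ is a level-$j$ cell meeting $[-1,1]^p\times[-2d,2d]$ and $\varsigma\in\{-1,1\}$. The server draws a uniformly random function $\Phi$ from the categories to $\{1,\dots,K\}$. All these draws are public.

The user forms $z=(W,t)$, where $t$ is $(Y-X^\top\beta^\circ)/r$ clipped to $[-2d,2d]$. The user's category $v^*$ consists of the cell containing $z$ and a private random sign with mean $X_b$. The report $Z$ is the $K$-ary randomized response to $\Phi(v^*)$. It equals $\Phi(v^*)$ with probability $e^\varepsilon/(e^\varepsilon+K-1)$ and is otherwise uniform on the remaining symbols.

To decode at any $\beta$ with $\|\beta-\beta^\circ\|_\infty\le r$, define

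$$\ell_\beta(w,t)=(1,w^\top)(\beta-\beta^\circ)/r-t.$$

Let $\chi_\beta(I)$ indicate that $\ell_\beta\ge0$ at the center of $I$. Put $\varphi_\beta(I)=\chi_\beta(I)-\chi_\beta(\text{parent of }I)$ at levels below $J$, and $\varphi_\beta(I)=\chi_\beta(I)-\tau$ at level $J$. With

$$\kappa=\frac{e^\varepsilon-1}{e^\varepsilon+K-1},\qquad B_v=\frac{\mathbf 1\{\Phi(v)=Z\}-1/K}{\kappa(1-1/K)},\qquad c_a=(-1)^{a-1}\binom Da,$$

the decoded input is

$$\widetilde g(\beta)=\frac{dDc_a}{\pi_j}\,\mathsf e_b\sum_{v=(I,\varsigma)}\varsigma\,\varphi_\beta(I)B_v .$$

The server uses decoded inputs $G_t$ in the projected recursion

$$\beta_t=\Pi_{\mathcal Q}\Big\{\beta_{t-1}-\frac{2}{\lambda(t+1)}G_t\Big\}.\tag{1}$$

**Algorithm 1 (Locally private QR by replay).** Let $A\ge2$ be a sufficiently large constant.

1. Set $\delta_0=\max(\Delta,n_*^{-1/2})$, $n_0=\lfloor n/(2n_*\delta_0^2)\rfloor$ and $r_0=\min(1,A^{k+1}\delta_0)$. For $1\le j\le k$, set
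$$n_j=\lfloor2^{-(k-j+3)}n\rfloor,\qquad h_j=\min\{r_{j-1},(r_{j-1}^p/N)^{1/(2+2s+p)}\},\qquad r_j=\min\{1,A^{k-j+1}T(r_{j-1})\}.$$
2. *Warm start.* At the start of pass 1, run (1) on the first $n_0$ users with $\mathcal Q=\mathcal B$ and $\beta_0=0$. For a public uniform coordinate $b$, user $t$ sends a sign with mean $\tanh(\varepsilon/2)\,g_{\beta_{t-1},b}(O_t)$. Multiply this sign by $d\,\mathsf e_b/\tanh(\varepsilon/2)$ to obtain $G_t$. Call the last iterate $\widehat\beta_0$.
3. List the other users in uniformly random order. Assign the first $n_1$ on the list to pass 1, the next $n_2$ to pass 2, and so on.
4. For $j=1,\dots,k$:
   - (a) During pass $j$, each assigned user reports through $\mathsf{DQ}(\widehat\beta_{j-1},r_{j-1},h_j)$ when visited.
   - (b) After the pass, run (1) on these reports in the order of the random list, decoding each at the current iterate. Start at $\widehat\beta_{j-1}$ and take $\mathcal Q=\{\beta\in\mathcal B:\|\beta-\widehat\beta_{j-1}\|_\infty\le r_{j-1}\}$. Call the last iterate $\widehat\beta_j$.
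5. Return $\widehat\beta_k$.

The warm start uses a version of the $\mathsf{CQ}_X(2,1)$ channel of Liu and Hu. Each user sends at most one $\varepsilon$-LDP report in the entire algorithm.

For $s>0$, write $\|f\|_{C^s}\le L$ if $f$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and the last of these is Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. For $s=0$, the notation means only $|f|\le L$.

**Proposition 1 (Privacy, bias and variance).** The channel $\mathsf{DQ}(\beta^\circ,r,h)$ is $\varepsilon$-LDP. Suppose that the conditional density of $Y$ satisfies $\|f(\cdot\mid x)\|_{C^s}\le L$ for all $x$. Then, whenever $\|\beta-\beta^\circ\|_\infty\le r$,

$$\|\mathbb E\widetilde g(\beta)-\mathbb Eg_\beta(O)\|\le Ch^{1+s},\qquad \mathbb E\|\widetilde g(\beta)\|^2\le C\Big\{1+\frac{(r/h)^p}{\Gamma}\Big\},$$

where $C$ depends only on $p,s,L$.

The exponent is $p$ because a hyperplane meets only $O(\sigma^{-p})$ cells of a $(p+1)$-dimensional grid of mesh $\sigma$. When $h=r$, the variance has the same order as for a query fixed in advance.

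## 3 Minimax and Asymptotic Properties

### 3.1 Assumptions and Main Results

**Condition 1 (Uniform QR regularity).** Under each $P_i$, the conditional density satisfies $\|f_i(\cdot\mid x)\|_{C^s}\le L$ for all $x$, and

$$(\beta-\beta')^\top\{m_i(\beta)-m_i(\beta')\}\ge\lambda\|\beta-\beta'\|^2\qquad(\beta,\beta'\in\mathcal B).$$

Each $m_i$ has a zero $\beta_i^\star\in\mathcal B$, and $\sum_im_i$ has a zero $\beta^\star\in\mathcal B$.

**Condition 2 (Drift).** $\max_i\|\beta_i^\star-\beta^\star\|_\infty\le\Delta$.

The curvature bound holds when $\mathbb EX_iX_i^\top$ is uniformly nonsingular and the densities are bounded below on $[-d/2,d/2]$. The Lipschitz assumption of Liu and Hu corresponds to $s=1$. An i.i.d. stream has $\Delta=0$, while $\Delta=1$ imposes no restriction.

Fix $\alpha\in(0,1/2)$. Let $R_k$ be the infimum of the numbers $t$ for which some $k$-pass $\varepsilon$-LDP protocol has an estimator satisfying

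$$\Pr(\|\widehat\beta-\beta^\star\|_\infty>t)\le\alpha$$

on every stream that obeys Conditions 1 and 2. Define

$$a_k=\gamma\sum_{i=0}^{k-1}(p\gamma)^i,\qquad \delta_k=\max\Big\{n_*^{-1/2},\ \Delta^{(p\gamma)^k}N^{-a_k}\Big\}.$$

For $s>0$, let $k^*=\min\{k:a_k\ge1/2\}$. This is finite because $(p+2)\gamma>1$. For $s=0$, put $k^*=\infty$.

**Theorem 1 (Minimax rate).** There are $\lambda_0,L_0>0$, depending only on $p,s,\tau$, such that the following holds for $\lambda\le\lambda_0$ and $L\ge L_0$. For all $k\ge1$, $\Delta\in[0,1]$, $\varepsilon>0$ and $n$ with $n_*\ge1$,

$$c\,\delta_k\le R_k\le C\,\delta_k .$$

The positive constants $c,C$ depend only on $p,s,\tau,\lambda,L,\alpha$. Algorithm 1 with $\min(k,k^*)$ passes attains the upper bound.

The lower bound holds already on simple streams. They have at most $k+1$ stationary segments with known endpoints, and the covariates are uniform throughout. The linear quantile model is correct in each segment and for the pooled population.

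In these streams, each segment except the last carries a perturbation in a thin slab. The position of the slab is determined by the segments that follow it. A protocol can measure the perturbation only after it has located the slab, and by then the segment has gone by. Each pass therefore uncovers one more segment.

**Corollary 1 (Drift and passes).** Under the assumptions of Theorem 1, fix $\varepsilon$ and let $n\to\infty$.

1. $R_1=O(n^{-1/2})$ if and only if $\Delta=O(n^{-1/(2+2s)})$.
2. If $\Delta=1$ and $s>0$, the least number of passes giving the root-$n$ rate is $k^*\ge2$. For $s=1$, we have $k^*=2$ exactly when $p\le4$, and $k^*=\log_2p+O(1)$ in general.
3. If $\Delta=1$ and $s=0$, then $R_k=O(n^{-1/2})$ if and only if
$$k\ge\frac{\log\log n}{\log(1+2/p)}-O(1).$$

Each statement follows by evaluating $\delta_k$. In particular, no finite density smoothness restores the root-$n$ rate in one pass under unrestricted drift.

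**Theorem 2 (Batch rounds on i.i.d. data).** Under the assumptions of Theorem 1, restrict the streams to be i.i.d. and the protocols to be batch protocols. The minimax error is then of order $\max(n_*^{-1/2},N^{-a_k})$, which is $\delta_k$ evaluated at $\Delta=1$.

Algorithm 1 takes a bound on the drift as input. The next result removes that requirement.

**Corollary 2 (Unknown drift).** There is a $k$-pass $\varepsilon$-LDP protocol that does not depend on $\Delta$ and, under Conditions 1 and 2, has error at most $C(1+\log n_*)^C\delta_k$ with probability at least $1-\alpha$.

### 3.2 Online Inference

Fix $\varepsilon$ and $s>0$, and suppose that the drift is $o(n^{-1/(2+2s)})$. By enlarging the bound $\Delta$ if necessary, we can choose sequences with

$$n^{-1/2}\ll\Delta\ll r\ll n^{-1/(2+2s)}.$$

Run Algorithm 1 with $k=1$ and $r_0=h_1=r$, but collect a report from every user after the warm start. Let $\mathcal U$ be the set of those users whose reports were not replayed, and let $\bar g(\beta)$ be the average of their decoded inputs. Define

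$$\widehat H\mathsf e_b=\frac2r\Big\{\bar g\big(\widehat\beta_1+\tfrac r2\mathsf e_b\big)-\bar g(\widehat\beta_1)\Big\},\qquad \widehat\Omega=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\widetilde g_i(\widehat\beta_1)\widetilde g_i(\widehat\beta_1)^\top,\qquad \check\beta=\widehat\beta_1-\widehat H^{-1}\bar g(\widehat\beta_1).$$

**Theorem 3 (One-pass central limit theorem).** Along any sequence of streams satisfying Conditions 1 and 2 with these choices, the quantities above are well defined with probability tending to one, and

$$|\mathcal U|^{1/2}\,\widehat\Omega^{-1/2}\widehat H(\check\beta-\beta^\star)\Rightarrow \mathcal N(0,I_d).$$

This gives Wald intervals and ellipsoids of root-$n$ size. The Hessian estimate needs no additional report because the same reports are decoded at several points. By Corollary 1, uniformly valid sets of this size do not exist when $\Delta n^{1/(2+2s)}\to\infty$.

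### 3.3 Effective Information and High-Privacy-Budget Recovery

Theorem 1 involves two effective sample sizes. The parametric term depends on $n_*\asymp n\min(1,\varepsilon^2)$, which stops growing in order once $\varepsilon\ge1$. The drift term depends on $N$, which continues to grow like $ne^\varepsilon$.

On an i.i.d. stream, any fixed budget therefore gives the nonprivate rate $n^{-1/2}$. Under unrestricted drift, one pass gives that rate if and only if

$$\varepsilon\ge\frac{p}{2+2s}\log n-O(1).$$

## 4 Concluding Remarks

For locally private QR, arrival order affects the rate of estimation. Drift up to $n^{-1/(2+2s)}$ can be absorbed in one pass by collecting reports that remain usable at nearby coefficients. Beyond that threshold every one-pass protocol loses accuracy, and Theorem 1 quantifies what a larger budget or another pass recovers.

The results concern fixed dimension, and we have not optimized the constants, which grow quickly with $p$. The protocol uses the regularity constants $s,\lambda,L$, and its numerical performance has not been studied. We do not know whether the logarithmic factor for unknown drift is necessary.

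## Appendix A: Proofs of the Upper Bounds

Constants $C$ may change from line to line. In this appendix they depend only on $p,s,\tau,\lambda,L$, except in the proof of Corollary 2, where they may also depend on $\alpha$.

### A.1 Proof of Proposition 1

Given the public draws, every output has probability between $1/(e^\varepsilon+K-1)$ and $e^\varepsilon/(e^\varepsilon+K-1)$ for every record. This proves privacy.

*Hashing.* Condition on $v^*$ and on all public draws except $\Phi$. Then $\mathbb EB_{v^*}=1$ and $B_{v^*}^2\le\kappa^{-2}\le9(1+4/\Gamma)$. The values $\Phi(v)$ for $v\ne v^*$ are independent, uniform and independent of $(\Phi(v^*),Z)$. The corresponding $B_v$ are therefore centered, and are uncorrelated with one another and with $B_{v^*}$. Their variance is $1/\{\kappa^2(K-1)\}\le9/\Gamma$.

*Bias.* Averaging over $\Phi$, $Z$, the sign, $b$ and $j$ makes the sum over levels telescope. The result is $Dc_aX\{\chi_\beta(I_0)-\tau\}$, where $I_0$ is the finest cell containing $z$.

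Because the offset is uniform, the center of $I_0$ is $z+(a\sigma/D)\xi$, where $\xi$ is uniform on $[-1/2,1/2]^d$ and independent of $(O,a)$. The affine function $\ell_\beta$ is $d$-Lipschitz in the supremum norm. Its value at the center is thus $\ell_\beta(z)+a\sigma\zeta/D$, where $|\zeta|\le d/2$ and $\zeta$ is independent of $(O,a)$.

If $t$ was clipped, then $|\ell_\beta(z)|\ge d$, so clipping does not affect the sign of this value. Hence $\chi_\beta(I_0)=\mathbf 1(Y\le X^\top\beta+ah\zeta/D)$. Writing $F$ for the conditional distribution function, we obtain

$$\mathbb E\widetilde g(\beta)=\mathbb E\Big[X\sum_{a=1}^Dc_a\{F(X^\top\beta+ah\zeta/D\mid X)-\tau\}\Big].$$

The weights satisfy $\sum_ac_a=1$ and $\sum_ac_aa^i=0$ for $1\le i<D$. Taylor expansion of $F$ to degree $\lceil s\rceil=D-1$ has remainder $O(h^{1+s})$, which proves the bias bound.

*Second moment.* Suppose $j<J$ and $\varphi_\beta(I)\ne0$. Then $\ell_\beta$ has a zero in the parent of $I$, so $|\ell_\beta|\le d2^{j+1}\sigma$ throughout $I$. Since $\ell_\beta$ has slope $-1$ in $t$, each column of cells in the $t$ direction contains at most $C$ such cells. There are at most $C(2^j\sigma)^{-p}$ columns, so at most $C(2^j\sigma)^{-p}$ categories contribute.

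The user's own category contributes with probability at most $C2^j\sigma$. This is trivial if $2^{j+1}\sigma\ge1$. Otherwise, a contributing record is unclipped and satisfies $|Y-X^\top\beta|\le rd2^{j+1}\sigma$, so the density bound applies. Both estimates also hold at level $J$, because $1\le2^J\sigma<2$. It follows that

$$\mathbb E\|\widetilde g(\beta)\|^2\le C\sum_{j=0}^J\frac1{\pi_j}\Big\{\Big(1+\frac1\Gamma\Big)2^j\sigma+\frac{(2^j\sigma)^{-p}}\Gamma\Big\}.$$

Use $\pi_j\ge2^{-(J-j)/2}/7$ in the first term and $\pi_j\ge2^{-j/2}/7$ in the second. Both geometric sums converge because $p\ge1$. The total is at most $C(1+\sigma^{-p}/\Gamma)$. ∎

### A.2 Two Recursions

The first lemma adds a bias term to a standard calculation (Lacoste-Julien et al., 2012).

**Lemma 1.** Let (1) be adapted to a filtration $(\mathcal F_t)$, with $\mathcal Q\subset\mathcal B$ closed, convex and $\mathcal F_0$-measurable, and $\beta_0\in\mathcal Q$. Suppose that

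$$\mathbb E(G_t\mid\mathcal F_{t-1})=\mu_t(\beta_{t-1})+b_t,$$

where $\mu_t$ is an $\mathcal F_{t-1}$-measurable average of some of the $m_i$. Suppose also that $\mathbb E\|\mu_t(\beta^\star)+b_t\|^2\le B^2$ and $\mathbb E\|G_t\|^2\le V$, where $V\ge1$. Then, for all $t\ge0$,

$$u_t:=\mathbb E\big[\mathbf 1(\beta^\star\in\mathcal Q)\|\beta_t-\beta^\star\|^2\big]\le C\Big(B^2+\frac V{t+1}\Big).$$

*Proof.* The case $t=0$ follows from the boundedness of $\mathcal B$. Condition 1 and Young's inequality give

$$2(\beta_{t-1}-\beta^\star)^\top\mathbb E(G_t\mid\mathcal F_{t-1})\ge\lambda\|\beta_{t-1}-\beta^\star\|^2-\lambda^{-1}\|\mu_t(\beta^\star)+b_t\|^2.$$

Projection does not increase the distance to a point of $\mathcal Q$. Expanding the square in (1) therefore yields

$$t(t+1)u_t\le(t-1)t\,u_{t-1}+(2tB^2+4V)/\lambda^2.$$

Summation over $t$ proves the claim. ∎

**Lemma 2.** We have $\delta_j=T(\delta_{j-1})$ and $1\ge\delta_0\ge\delta_1\ge\cdots$, with $\delta_k=n_*^{-1/2}$ for $k\ge k^*$. Moreover, $T(Br)\le B^{p\gamma}T(r)$ for $B\ge1$. There is a constant $E=E(p,s)$ such that

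$$\sum_{i=0}^k(i+1)(p\gamma)^i\le E\qquad\text{for all finite }k\le k^*.$$

*Proof.* For $n_*^{-1/2}\le r\le1$, we have $(r^p/N)^\gamma\le r^{(p+2)\gamma}\le r$. Thus the nondecreasing map $T$ fixes $n_*^{-1/2}$ and satisfies $T(r)\le r$ on this interval. Iterating it from $\delta_0$ gives the formula for $\delta_k$. If $a_k\ge1/2$, the first term in that formula is the larger one. The scaling inequality is immediate. Finally, either $k^*$ is finite, or $s=0$ and $p\gamma<1$. ∎

### A.3 Upper Bound in Theorem 1

By Lemma 2 we may assume $k\le k^*$. The density bound makes each $m_i$ Lipschitz, so $\|m_i(\beta^\star)\|\le C\Delta$.

For the warm start, apply Lemma 1 with $\mu_t=m_t$, $b_t=0$ and $V=d^2(1+4/\Gamma)\le Cn/n_*$. The choice of $n_0$ gives

$$\mathbb E\|\widehat\beta_0-\beta^\star\|^2\le C\delta_0^2.\tag{2}$$

For the replays, let the filtration reveal the warm start, followed by the identities, public draws and reports of the listed users, one user at a time. The channel parameters for pass $j$ depend only on users revealed before its replay. Given the past, the next user is uniform among those not yet revealed. Given also that user's identity $i$, the record has law $P_i$.

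Proposition 1 therefore supplies the conditional mean required in Lemma 1. Here $\|b_t\|\le Ch_j^{1+s}$, and $\mu_t$ is the average of $m_i$ over the unrevealed users.

Those users form a uniformly random subset of $\{n_0+1,\dots,n\}$ of size at least $n/4$. Since $\sum_{i\le n}m_i(\beta^\star)=0$, the mean and variance formulas for sampling without replacement give

$$\mathbb E\|\mu_t(\beta^\star)\|^2\le C\Big(\frac{n_0\Delta}n\Big)^2+\frac{C\Delta^2}n\le\frac C{n_*}.\tag{3}$$

The choice of $h_j$ ensures that

$$h_j^{2+2s}\le(r_{j-1}/h_j)^p/N\le T(r_{j-1})^2.$$

Let $\mathcal E_j$ be the event $\|\widehat\beta_j-\beta^\star\|_\infty\le r_j$. Lemma 1, Proposition 1 and the bound $n_j+1\ge2^{-(k-j+3)}n$ now imply

$$\mathbb E\big[\mathbf 1(\mathcal E_{j-1})\|\widehat\beta_j-\beta^\star\|^2\big]\le C2^{k-j}T(r_{j-1})^2.$$

The event $\mathcal E_j$ is certain when $r_j=1$. By (2) and Markov's inequality, the probability that some $\mathcal E_j$ fails is at most

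$$C\sum_{j=0}^k2^{k-j}A^{-2(k-j+1)}\le2C/A^2.$$

This is at most $\alpha$ when $A$ is a large multiple of $\alpha^{-1/2}$. Repeated use of the scaling inequality in Lemma 2 gives

$$r_k\le A^E\delta_k,\tag{4}$$

which completes the proof. ∎

### A.4 Proof of Corollary 2

The claim is trivial for bounded $n_*$. Otherwise put $M=\lceil\log_2n_*\rceil+1$, and select $M$ disjoint random groups of $\lfloor n/M\rfloor$ users. For $0\le m<M$, run Algorithm 1 on group $m$, in arrival order, with drift bound $2^{-m}$ and error probability $\alpha/M$. These runs share the same passes.

Section A.3 used the identity $\sum_im_i(\beta^\star)=0$ only in (3). The average of $m_i(\beta^\star)$ over a random group has second moment at most $CM/n$, so (3) remains valid at the group's sample size. Consequently, if $2^{-m}\ge\Delta$, the output $\widehat\beta^{(m)}$ is within its final radius $t_m$ of $\beta^\star$ with probability at least $1-\alpha/M$.

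The radii $t_m$ are deterministic and nonincreasing in $m$. Reducing the sample size multiplies $\delta_0$ and $T$ by at most $(2M)^{1/2}$, and the smaller error probability multiplies $A$ by $M^{1/2}$. Let $m^*$ be the largest index with $2^{-m^*}\ge\Delta$. Then $2^{-m^*}\le2\delta_0$, and the argument for (4) gives $t_{m^*}\le CM^C\delta_k$.

Following Lepski (1990), select the largest $m$ such that $\|\widehat\beta^{(m)}-\widehat\beta^{(m')}\|_\infty\le2t_{m'}$ for all $m'\le m$. With probability at least $1-\alpha$, every run with index at most $m^*$ is accurate. On that event the selected index is at least $m^*$, and its error is at most $3t_{m^*}$. ∎

### A.5 Proof of Theorem 3

By (2), $\widehat\beta_0-\beta^\star=o_p(r)$. Lemma 1 then gives $\widehat\beta_1-\beta^\star=O_p(n^{-1/2})$. With probability tending to one, all points used to form $\widehat H$ therefore lie in the decoding region.

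Condition on the warm start, the random list, and the public draws and reports of the replayed users. The decoded inputs from $\mathcal U$ are independent across users. They are uniformly bounded, because $h=r$ and $\varepsilon$ is fixed.

Let $\mu$ be the average of $m_i$ over $\mathcal U$. Its Jacobian is uniformly Hölder continuous, and $H=\nabla\mu(\beta^\star)\succeq\lambda I$. At each decoding point,

$$\bar g=\mu+O(r^{1+s})+O_p(n^{-1/2}).$$

Hence $\widehat H=H+o_p(1)$. The first inequality in (3), together with $n_0=O(\Delta^{-2})$, gives $\mu(\beta^\star)=o_p(n^{-1/2})$. Since $r^{1+s}=o(n^{-1/2})$, we obtain

$$\widehat H(\check\beta-\beta^\star)=-\{\bar g(\widehat\beta_1)-\mathbb E\bar g(\widehat\beta_1)\}+o_p(n^{-1/2}),$$

where the expectation is conditional.

The means of $\widetilde g_i(\widehat\beta_1)$ are $o_p(1)$ uniformly in $i$. Their second-moment matrices are diagonal because only one coordinate is nonzero. The diagonal entries are bounded away from zero: $|\varphi_\beta|\ge\min(\tau,1-\tau)$ at the only level $J=0$, and there is always a category $v\ne v^*$ contributing positive variance. The conditional law of large numbers for $\widehat\Omega$ and the Lindeberg theorem finish the proof. ∎

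## Appendix B: Proofs of the Lower Bounds

Constants in this appendix depend only on $p,s,\tau$. We write $x=(1,w^\top)^\top$ and $Pq=\int q\,dP$. The variables $U,U_0,U_1,\dots$ are independent and uniform on $[-1/d,1/d]^d$, so $|x^\top U|\le1$.

Fix a smooth function $\psi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, with $\int t^j\psi(t)\,dt=0$ for $0\le j<p$. To obtain one, start with a smooth plateau function and correct its moments by a smooth function supported in $(1/2,1)$. The Fourier transform of $\psi'$ is bounded and is $O(|\omega|^{p+1})$ at zero. Hence

$$|\widehat{\psi'}(\omega)|^2\le C|\omega|^p\qquad(\omega\in\mathbb R).\tag{5}$$

### B.1 A Slab in an Unknown Position

**Lemma 3.** Let $0<h\le r$, let $\theta\in\mathbb R^d$, and let $q$ be bounded and measurable. Define

$$S(u)=\int_{[-1,1]^p}\int_{\mathbb R}q(w,y)\,\frac1h\,\psi'\Big(\frac{y-x^\top(\theta+ru)}h\Big)\,dy\,dw.$$

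Then

$$\mathbb ES(U)^2\le C\Big(\frac hr\Big)^p\int_{[-1,1]^p}\int_{-2}^2q(w,x^\top\theta+rt)^2\,dt\,dw.$$

*Proof.* Put $\sigma=h/r$. Let $v(w,t)=q(w,x^\top\theta+rt)$ on $[-1,1]^p\times[-2,2]$, and let $v=0$ elsewhere. For $u=(u_0,u')$ in the support of $U$, a change of variable shows that $S(u)$ equals

$$\widetilde S(u)=\iint v(w,t)\,\sigma^{-1}\psi'\{(t-u_0-w^\top u')/\sigma\}\,dt\,dw.$$

Use this formula to define $\widetilde S$ on all of $\mathbb R^d$. Its Fourier transform in $u_0$ has modulus $|\widehat{\psi'}(\sigma\omega)|\,|\widehat v(-\omega u',\omega)|$. Plancherel's theorem and the substitution $\xi=-\omega u'$ give

$$\int\widetilde S^2=\frac1{2\pi}\iint\frac{|\widehat{\psi'}(\sigma\omega)|^2}{|\omega|^p}\,|\widehat v(\xi,\omega)|^2\,d\xi\,d\omega\le C\sigma^p\int v^2,$$

where the inequality uses (5). The density of $U$ is bounded, so the claim follows. ∎

### B.2 The Hard Streams

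Let $f_0=\min(\tau,1-\tau)/(2d)$. Fix a distribution function $F_0$ with a smooth, compactly supported density, such that $F_0(y)=\tau+f_0y$ on $[-d,d]$. Set $\lambda_0=f_0/6$ and $L_0=\|F_0'\|_{C^s}+1$. Under every law below, $W$ is uniform on $[-1,1]^p$. Under the reference law $P_\varnothing$, the response is independent of $W$ and has distribution $F_0$.

Let $c_0\le1/10$ be a small constant, and let $K_0>1$ be a large constant chosen after $c_0$. In Sections B.2 and B.3 we assume

$$\delta_k\ge K_0n_*^{-1/2}.\tag{6}$$

Lemma 2 then gives $k<k^*$, $\delta_0=\Delta$, and $\delta_l=(\delta_{l-1}^p/N)^\gamma$ for $1\le l\le k$.

*Segments.* For large $K_0$, (6) implies $n\ge2^{k+1}$. If $s>0$, this follows from $k<k^*$ and $n_*\ge K_0^2$. If $s=0$, it follows from $\log n_*\ge2(1+2/p)^k\log K_0$.

Divide the stream into consecutive segments labelled $k,k-1,\dots,0$, **in that order**. Segment $l<k$ has $\lfloor2^{-(k-l+1)}n\rfloor$ users, and segment $k$ has the rest. The fraction $\nu_l$ of users in segment $l$ is at least $2^{-(k-l+2)}$.

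*Scales.* For this appendix, define

$$r_0=c_0\nu_0\Delta,\qquad h_l=(r_{l-1}^p/N)^{1/(2+2s+p)},\qquad r_l=c_0\nu_lh_l^{1+s}\quad(1\le l\le k).\tag{7}$$

Then $r_l/\delta_l=c_0\nu_l(r_{l-1}/\delta_{l-1})^{p\gamma}$ and $c_0\nu_l\ge(c_0/4)^{k-l+1}$. Lemma 2 yields

$$r_l\le\delta_l\le1,\qquad r_k\ge(c_0/4)^E\delta_k.\tag{8}$$

For large $K_0$, it follows that $r_k\ge N^{-1/2}$.

Whenever $r_l\ge N^{-1/2}$, we have $Nh_l^{2+2s}\ge1$, so $r_{l-1}^p=Nh_l^{2+2s+p}\ge h_l^p$. Thus $h_l\le r_{l-1}\le1$ and $r_l\le c_0h_l$, which also gives $r_{l-1}\ge N^{-1/2}$. Backward induction proves

$$r_l\le c_0h_l,\qquad h_l\le r_{l-1}\qquad(1\le l\le k).\tag{9}$$

*Laws.* Put $\theta_{-1}=3r_0\mathsf e_0$ and $\theta_l=\theta_{l-1}+r_lU_l$ for $0\le l\le k$. Given $\mathbf U=(U_0,\dots,U_k)$, the records are independent. Those in segment $l$ have law $P_{(l)}$, with conditional distribution function

$$F_{(0)}(y\mid x)=F_0(y-x^\top\theta_0/\nu_0),$$

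$$F_{(l)}(y\mid x)=F_0(y)-\frac{f_0r_l}{\nu_l}\,x^\top U_l\;\psi\Big(\frac{y-x^\top\theta_{l-1}}{h_l}\Big)\qquad(l\ge1).$$

We check Conditions 1 and 2 for every value of $\mathbf U$. By (9), $r_0\le x^\top\theta_l\le5r_0$. The perturbation for $l\ge1$ is therefore supported in $0\le y\le6r_0$, where $F_0'=f_0$. Its derivative is

$$-c_0f_0h_l^s\,x^\top U_l\;\psi'\{(y-x^\top\theta_{l-1})/h_l\}.$$

For small $c_0$, this has absolute value at most $f_0/2$ and $C^s$ norm at most one. Hence $P_{(l)}$ is a probability law, and $P_{(l)}\ge P_\varnothing/2$ for $l\ge1$. All the conditional densities are at least $f_0/2$ on $[-d/2,d/2]$, and $\mathbb EXX^\top\succeq I/3$. This gives the curvature bound $\lambda_0$.

The conditional $\tau$-quantile is zero in segments $l\ge1$ and is $x^\top\theta_0/\nu_0$ in segment 0. For the pooled law, (9) gives

$$|x^\top(\theta_k-\theta_{l-1})|\le2r_l\le h_l/2.$$

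Every factor $\psi$ thus equals one at $y=x^\top\theta_k$, and

$$\sum_{l=0}^k\nu_lF_{(l)}(x^\top\theta_k\mid x)=\tau+f_0\,x^\top\Big(\theta_k-\theta_0-\sum_{l=1}^kr_lU_l\Big)=\tau.$$

Therefore $\beta^\star=\theta_k$. Finally, $\|\theta_0/\nu_0\|_\infty\le4c_0\Delta$ and $\|\theta_k\|_\infty\le5c_0\Delta$. All coefficients lie in $\mathcal B$, and the drift is at most $\Delta$.

### B.3 One Segment per Pass

Fix any $k$-pass $\varepsilon$-LDP protocol, and let $\mathbb P$ be the joint law of $\mathbf U$ and its transcript. Given $\mathbf U$, the likelihood factorizes over users. If user $i$ has law $P$, the predictive density of that user's $j$th report, given the history, is consequently

$$P\Lambda_i^j\big/P\Lambda_i^{j-1},\qquad\Lambda_i^0=1.\tag{10}$$

Define a second joint law $\mathbb Q$ with the same distributions of $\mathbf U$ and of the public randomness. Generate the reports successively from (10). For a user in segment $l$, take $P=P_\varnothing$ in passes $j\le l$ and $P=P_{(l)}$ in passes $j>l$.

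For a user $i$ in segment $l\ge1$, put

$$M_i(o)=\Lambda_i^l(o)\big/P_\varnothing\Lambda_i^l,\qquad \mathcal R_i=P_{(l)}M_i.$$

The products of (10) telescope, so $d\mathbb P/d\mathbb Q=\prod_i\mathcal R_i$, with the product over users outside segment 0. We use two properties of $\mathbb Q$.

*Independence.* The function $M_i$ is determined by the transcript up to the end of segment $l$ in pass $l$. In earlier passes, only segments with labels at most $l-2$ have used their true laws. In pass $l$, the segments visited so far have labels at least $l$, and they use $P_\varnothing$. The law $P_{(l')}$ depends only on $U_0,\dots,U_{l'}$. Therefore

$$(M_i,\theta_{l-2})\ \text{is independent of}\ (U_{l-1},U_l)\ \text{under }\mathbb Q.\tag{11}$$

Segment $k$ never uses its true law. Hence $U_k$ is independent under $\mathbb Q$ of the pair consisting of $\theta_{k-1}$ and the whole transcript.

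*Privacy.* Fix $o$ and condition on $\mathbf U$. Under $\mathbb Q$, the variable $M_i(o)$ is a product of successive conditional likelihood ratios, one for each of the first $l$ reports of user $i$. It therefore has mean one. By Definition 1, it lies in $[e^{-\varepsilon},e^\varepsilon]$. Taking expectations in $(e^\varepsilon-M_i(o))(M_i(o)-e^{-\varepsilon})\ge0$ gives

$$\mathbb E_{\mathbb Q}[\{M_i(o)-1\}^2\mid\mathbf U]\le(e^\varepsilon-1)(1-e^{-\varepsilon})=\Gamma.\tag{12}$$

It also follows that $\mathbb E_{\mathbb Q}\mathcal R_i=1$.

Since $P_\varnothing M_i=1$ and $P_{(l)}\ge P_\varnothing/2$, we have $\mathcal R_i\ge1/2$. Moreover,

$$\mathcal R_i-1=(P_{(l)}-P_\varnothing)(M_i-1)=-2^{-p}\frac{f_0r_l}{\nu_l}\,S(U_{l-1}).$$

Here $S$ is the function in Lemma 3 with $q=(M_i-1)\,x^\top U_l$, $\theta=\theta_{l-2}$, $r=r_{l-1}$ and $h=h_l$. By (9) and (11), the lemma applies conditionally on $(M_i,\theta_{l-2},U_l)$. Taking expectations and using (12), followed by (7), gives

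$$\mathbb E_{\mathbb Q}(\mathcal R_i-1)^2\le C\Gamma\Big(\frac{r_l}{\nu_l}\Big)^2\Big(\frac{h_l}{r_{l-1}}\Big)^p=Cc_0^2\,\Gamma\,\frac{h_l^{2+2s+p}}{r_{l-1}^p}=\frac{Cc_0^2}n.$$

For $z\ge1/2$, we have $-\log z\le1-z+2(z-1)^2$. Thus

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=-\sum_i\mathbb E_{\mathbb Q}\log\mathcal R_i\le2\sum_i\mathbb E_{\mathbb Q}(\mathcal R_i-1)^2\le Cc_0^2.\tag{13}$$

The constant does not depend on $k$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

Let $\widehat\beta$ be any estimator based on the transcript. The first coordinate of $r_kU_k$ is uniform on an interval of length $2r_k/d$. By the independence of $U_k$ under $\mathbb Q$,

$$\mathbb Q\{\|\widehat\beta-\theta_k\|_\infty\le r_k/(4d)\}\le1/4.$$

The same event has $\mathbb P$-probability at most $1/2$. For some value of $\mathbf U$, the error therefore exceeds $r_k/(4d)$ with probability at least $1/2>\alpha$. By (8), this proves $R_k\ge c\delta_k$ under (6).

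### B.4 Completion of the Proof of Theorem 1

It remains to prove $R_k\ge cn_*^{-1/2}$, which covers the case in which (6) fails. Put $r=c_0n_*^{-1/2}$, and give every user the conditional distribution function

$$F_0(y)-f_0r\,x^\top U\,\psi(y).$$

Given $U$, this is an i.i.d. stream satisfying Condition 1, with coefficient $rU$. Its law $P_U$ satisfies $|dP_U/dP_\varnothing-1|\le Cr\le1/2$.

Let $\mathbb Q$ use $P_\varnothing$ in every pass, and define $M_i$ from all $k$ reports of user $i$. Then

$$(P_UM_i-1)^2\le Cr^2P_\varnothing(M_i-1)^2.$$

The arguments for (12) and (13) give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le CNr^2$. Data processing from the raw records also gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cnr^2$. The smaller of these bounds is $Cc_0^2$.

Under $\mathbb Q$, the transcript is independent of $U$. The last step of Section B.3 now gives $R_k\ge r/(4d)$. ∎

### B.5 Proof of Theorem 2

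For the upper bound, run Algorithm 1 with $\Delta=1$, $n_0=0$ and $\widehat\beta_0=0$. This is a batch protocol. Section A.3 applies because $r_0=1$ makes $\mathcal E_0$ certain.

For the lower bound, Section B.4 already uses i.i.d. streams. In the remaining case, take the construction of Section B.2 with $\Delta=1$, and draw all records i.i.d. from $\sum_l\nu_lP_{(l)}$. This mixture satisfies Condition 1 and has coefficient $\theta_k$.

Generate each record by first drawing its mixture label, independently of $\mathbf U$, and condition on all the labels. Within a batch round, reports can be generated in any order without changing their joint law. Generate them in decreasing order of label.

Section B.3 then applies. Its bound $Cc_0^2/n$ holds for each user regardless of how many users carry each label, so (13) and the conclusion are unchanged. Averaging over the labels completes the proof. ∎
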